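\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Minimax Estimation of the Standardized Error Distribution in Hierarchical Composition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ReLU network bootstrap of \citet{mp} resamples standardized residuals. We determine how accurately the law of the standardized errors can be estimated, in Wasserstein distance, when the conditional mean and variance are hierarchical compositions on $[0,1]^d$. Let $\kappa$ be the largest ratio of input dimension to smoothness among the components. The bounds of those authors yield the rate $n^{-1/(2+\kappa)}$. We show that this rate is minimax, up to logarithms, if the design is arbitrary or if the shape of the errors may depend on the covariates.

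If the errors are independent of the covariates and the design density is bounded above and below, a polynomial improvement is possible. For $\kappa\ge1$ we attain
\[
n^{-1/\gamma+o(1)},\qquad \gamma=2+\frac{d}{d+1}(\kappa-1),
\]
with no smoothness assumption on the error law. We prove a matching lower bound for sufficiently deep compositions that allow Lipschitz components, when $d$ exceeds twice their input dimension. Thus the optimal exponent depends on the ambient dimension, although the rates for the mean and variance do not.

\medskip
\noindent\textbf{Keywords:} Residual bootstrap, minimax lower bounds, compositional models.
\end{abstract}

\section{Introduction}

A fitted mean and a fitted variance describe where a response lies and how much it spreads. Prediction intervals and the residual bootstrap also need the shape of the noise. That shape must be read from residuals, which are blurred by the errors of the first two fits. This paper asks how much of the blur is unavoidable.

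We observe independent copies $\{(x_i,y_i)\}_{i=1}^n$ of $(X,Y)\in[0,1]^d\times\R$, where
\begin{equation}\label{eq:model}
Y=f^*(X)+\sqrt{g^*(X)}\,\epsilon,\qquad X\sim\mu,\qquad \epsilon\sim F^*.
\end{equation}
The error $\epsilon$ has mean zero and variance one. Unless we say otherwise, it is independent of $X$. The goal is to estimate $F^*$ in the Wasserstein distance $W_1$.

\citet{mp} fit $f^*$ and $g^*$ by dense ReLU networks, assuming that both are hierarchical compositions in the sense of \citet{kl}; see also \citet{sh}. Their Theorem 2 and Corollary 1 bound the squared $\mathcal L_2$ errors by $\phi_n$ and $\phi_n+\psi_n$, up to logarithms, where $\phi_n$ and $\psi_n$ are the regression rates of the two classes. The empirical law $\hat F$ of the standardized residuals then drives their bootstrap (their Section 2.2), and its quantiles give their prediction intervals (their Section 4.3). They state no rate for $\hat F$, but one follows by coupling each residual with its error, as in \citet{fr}. With fresh residuals and a variance estimate kept away from zero, this gives
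\begin{equation}\label{eq:plug}
W_1(\hat F,F^*)=O_{\PP}\big(\mathrm{poly}(\log n)\sqrt{\phi_n+\psi_n}\big).
\end{equation}
We know of no better published bound for these models.

There is reason to expect more. In variance estimation the error in the mean enters only at second order \citep{wang}; see \citet{al} and \citet{dob} for recent results under random design. For the error distribution itself, root-$n$ rates were obtained by \citet{avk}, \citet{msw04,msw09} and \citet{nvk}, and oracle rates for the error density by \citet{ef}. These works assume a regular design, a smooth error density, and regression functions that are smooth relative to $d$. The smooth density permits a Taylor expansion in the fitting error. Even then, residuals can be misleading when many parameters are fitted \citep{mam}. We assume no density, and we allow components whose smoothness is far below $d$.

\subsection{Summary of results}

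Define $\kappa$ by $\max\{\phi_n,\psi_n\}=n^{-2/(2+\kappa)}$.

\begin{enumerate}
\item \textbf{Optimality of the plug-in rate.} In the generality of \citet{mp}, no estimator improves on (\ref{eq:plug}) by more than logarithms (Theorem \ref{thm:any}). A known design with gaps in its support suffices for this. So does a uniform design with errors whose shape varies with $x$.

\item \textbf{A faster rate for regular designs.} With independent errors and an unknown design density bounded above and below, a different choice of fitted mean and variance gives residuals whose empirical law has error $n^{-1/\gamma+o(1)}$ (Theorem \ref{thm:up}). The result holds for all bounded Lipschitz classes with entropy exponent $\kappa\ge1$, and it includes discrete errors.

\item \textbf{A matching lower bound.} For deep compositions with a Lipschitz component and enough covariates, the exponent $\gamma$ is optimal even when the design is known to be uniform (Theorem \ref{thm:low}). The construction adds a staircase to a random field supported on thin walls around its steps.
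\end{enumerate}

Several tools are borrowed. Selecting a parameter by finitely many pairwise tests goes back to \citet{yat}. Smoothing an irregular noise law in order to locate it is used by \citet{glpv}, and \citet{cv} adapt to an unknown noise law by selecting a location that passes many tests. The lower bounds use the near uniformity of a wide Gaussian modulo a lattice, familiar from \citet{mr}, a peeling argument from tabulation hashing \citep{pt}, and families of separated cubes as in \citet{kol}. The ambient dimension also affects supremum norm rates for composite functions \citep{jlt}.

\subsection{Notation}

Put $L=\log n$ and $\Lambda=n^{100/\log\log n}$. Then $\Lambda=n^{o(1)}$, and $\Lambda$ eventually exceeds every power of $L$. Throughout, $n$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend only on $d$, the function classes, and the bounds on the design density when these are assumed. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\lessapprox b$ if $a\le\Lambda^Cb$. A dyadic number is an integer power of two.

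The $N(0,t^2)$ density is $\varphi_t$, and $\varphi=\varphi_1$. We use $W_1(F,G)=\sup_h\int h\,d(F-G)$, the supremum being over $1$-Lipschitz $h$. The empirical measures of the $(x_i,y_i)$ and of the $x_i$ are $P_n$ and $\mu_n$, and $P$ is the law of $(X,Y)$.

\subsection{Outline}

Section \ref{sec:meth} describes the model and the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} lists what remains open. All proofs are in the appendices.

\section{Methodology}\label{sec:meth}

\subsection{The model}

Let $\mathcal P$ be a finite subset of $[1,\infty)\times\{1,\dots,d\}$ and let $C_0\ge2$.

\begin{definition}[Hierarchical compositions, \citealp{kl}]
Write $p=q+s$ with $q$ an integer and $0<s\le1$. A $(p,K)$-gate is a function on $\R^K$ whose partial derivatives of orders $0,\dots,q$ are bounded by $C_0$, and whose derivatives of order $q$ are $s$-H\"older with constant $C_0$. The class $\mathcal H(1,\mathcal P)$ consists of the $(p,K)$-gates, $(p,K)\in\mathcal P$, applied to $K$ coordinates of $x\in[0,1]^d$. For $l>1$, $\mathcal H(l,\mathcal P)$ consists of such gates applied to $K$ members of $\mathcal H(l-1,\mathcal P)$.
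\end{definition}

We take
\[
\mathcal F=\mathcal H(l_1,\mathcal P_1),\qquad
\mathcal G=\{g\in\mathcal H(l_2,\mathcal P_2):\tfrac12\le g\le2\},\qquad
\kappa=\max_{(p,K)\in\mathcal P_1\cup\mathcal P_2}K/p\le d .
\]
The upper bounds use only the following property:
\begin{equation}\label{eq:ent}
\mathcal F\cup\mathcal G\text{ is uniformly bounded and Lipschitz, and }\ \log\mathcal N(s,\mathcal F\cup\mathcal G,\|\cdot\|_\infty)\le Cs^{-\kappa}\ \text{ for }s\le1.
\end{equation}
It holds because there are finitely many composition trees, all gates are Lipschitz, and $(p,K)$-gates on a bounded cube have entropy at most $Cs^{-K/p}$ \citep[Theorem 2.7.1]{vw}.

Let $\mathcal E_n$ be the set of all laws on $[-L,L]$ with mean zero and variance one. A polylogarithmic bound on the responses is also used in Theorem 5 of \citet{mp}. The parameter is $\theta=(f,\sigma,F)$ with $f\in\mathcal F$, $\sigma=\sqrt g$ for some $g\in\mathcal G$, and $F\in\mathcal E_n$. The parameter set is $\Theta$ and the true value is $\theta^*$. For a set $\mathcal M$ of designs, let
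\[
R_n(\mathcal M)=\inf_{\hat F}\ \sup_{\theta^*\in\Theta,\ \mu\in\mathcal M}\E\,W_1(\hat F,F^*).
\]

\subsection{The estimator}\label{sec:est}

Let $\mathcal N_s$ be an $s$-net, in supremum norm, of the admissible pairs $(f,\sigma)$. We take it to consist of admissible pairs, with $\log|\mathcal N_s|\le Cs^{-\kappa}$. Write
\[
\epsilon_\theta(x,y)=\frac{y-f(x)}{\sigma(x)},\qquad Q_\theta\Phi=\frac1n\sum_{i=1}^n\E_\theta[\Phi(X,Y)\mid X=x_i].
\]
Given a finite indexed family $\mathcal T$ of test functions, put $H=\log(n^2|\mathcal T|)$. We say that $\theta$ \emph{passes} $\mathcal T$ if
\begin{equation}\label{eq:pass}
|P_n\Phi-Q_\theta\Phi|<C_1\Big(\sqrt{H\,Q_\theta|\Phi|/n}+H/n\Big)\quad\text{for all }\Phi\in\mathcal T .
\end{equation}
Here $C_1$, and $C_2$ below, are large constants. All our test functions are bounded by $C$ on the range of $(X,Y)$.

Steps 2 and 3 assume $1\le\kappa\le d$. Let $\gamma=2+d(\kappa-1)/(d+1)$, choose a dyadic $t_0\asymp n^{-1/\gamma}$, and put $\ell=1/\lceil(nt_0^2)^{1/d}\rceil$. Since $\gamma(1+1/d)=1+\kappa+2/d$ and $\gamma\ge\max\{2,\kappa\}$,
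\begin{equation}\label{eq:scales}
(n\ell^d)^{-1/2}\asymp t_0,\qquad \ell\,t_0^{1-\kappa}/n\asymp t_0^2,\qquad n^{-1/\kappa}+n^{-2/(2+\kappa)}\le Ct_0 .
\end{equation}

\textbf{Step 1 (moment tests).} For each dyadic $t\in[1/n,1]$, form the family of functions $1_S(x)y/L$ and $1_{S'}(x)y^2/L^2$, where
\[
S=\{f_1-f_2>C_2t\},\qquad S'=\{f_1^2+\sigma_1^2-f_2^2-\sigma_2^2>C_2t\},
\]
and $(f_1,\sigma_1),(f_2,\sigma_2)$ range over $\mathcal N_t$.

\medskip
\textbf{Step 2 (local centering).} Partition $[0,1]^d$ into cubes $R$ of side $\ell$, and impose
\begin{equation}\label{eq:cent}
\sum_R\big(|P_n1_R\epsilon_\theta|+|P_n1_R(\epsilon_\theta^2-1)|\big)<\Lambda t_0 .
\end{equation}

\textbf{Step 3 (shape tests).} Fix a dyadic $t\in[t_0,1]$ and let $\eta=\Lambda^{-3}$. For a law $G$ put
\[
w_G(z)=\int\varphi\Big(\frac{z-u}{t}\Big)dG(u).
\]
Let $\mathcal W_t$ be an $n^{-5}$-net of $\{w_G:G\in\mathcal E_n\}$, contained in this set, for the norm $\|w\|_\infty+t\|w'\|_\infty$. Lemma \ref{lem:remez} allows $\log|\mathcal W_t|\le CL^3/t$.

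Take $(f_1,\sigma_1),(f_2,\sigma_2)\in\mathcal N_{\eta^2t}$ and $w_1,w_2\in\mathcal W_t$. For integers $|j|\le3L/t$, let $z_j=jt$ and
\begin{gather*}
a_j=\sup_{|z-z_j|\le2t}t|w_1'(z)|,\qquad m_j=a_j+\sup_{|z-z_j|\le2t}w_1(z),\qquad r_j=a_j/m_j,\\
u_j(x)=\frac{f_1(x)+z_j\sigma_1(x)-f_2(x)}{\sigma_2(x)},\qquad
\rho_j(u)=\max_{|v|\le t}|w_2(u+v)-w_1(z_j+v)| .
\end{gather*}
An error $z_j$ under the first model corresponds to an error $u_j(x)$ under the second, and $\rho_j(u_j(x))$ measures how far the two smoothed laws disagree there. The decay of $\varphi$ and $\varphi'$ gives $\sum_jm_j\le C$.

Call $j$ \emph{active} if $a_j\ge n^{-3}$ and $r_j\ge t$. Let $v_j(x)$ be the smallest maximizer in $\rho_j(u_j(x))$, and let $s_j(x)$ be the sign of the difference at that point. Set
\begin{gather*}
B_j=\Big\{x:\rho_j(u_j(x))>\frac{a_j}{2\Lambda},\ \ |\sigma_1(x)-\sigma_2(x)|\le\eta r_j\Big\},\\
\Phi_j(x,y)=\varphi\Big(\frac{f_1(x)+(z_j+v_j(x))\sigma_1(x)-y}{t\sigma_1(x)}\Big).
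\end{gather*}
The family at scale $t$ consists of the functions $\sum_{j\in\mathcal J}1_{B_j}s_j\Phi_j$, for all choices of net points and all sets $\mathcal J$ of active indices. It has $H\lessapprox t^{-\kappa}$.

\medskip
\textbf{Step 4 (residuals).} Fix a dense sequence in $\Theta$, for uniform convergence of $(f,\sigma)$ and weak convergence of $F$. Let $\hat\theta=(\hat f,\hat\sigma,\tilde F)$ be its first element that passes all the families and satisfies (\ref{eq:cent}). If there is none, use the first element. The estimator $\hat F$ is the empirical law of $(y_i-\hat f(x_i))/\hat\sigma(x_i)$, $i=1,\dots,n$.

The requirements are finitely many strict inequalities that are continuous in $\theta$. Hence some element of the sequence meets them whenever $\theta^*$ does.

\section{Theory}\label{sec:theory}

\subsection{When the plug-in rate is optimal}

\begin{theorem}\label{thm:any}
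\textbf{[Arbitrary designs or dependent errors].} Let $l_1,l_2\ge1$, and let $C_0$ be large enough in terms of $\mathcal P_1,\mathcal P_2$.
\begin{enumerate}
\item[(a)] There are designs $\mu^{(n)}$ with densities at most $2^d$ such that
\[
cL^{-3}n^{-1/(2+\kappa)}\le R_n(\{\mu^{(n)}\})\le R_n(\text{all designs})\le L^Cn^{-1/(2+\kappa)} .
\]
\item[(b)] The same lower bound holds for the uniform design if the law of $\epsilon$ given $X=x$ may be any member of $\mathcal E_n$ depending on $x$, and $F^*$ denotes the marginal law of $\epsilon$.
\end{enumerate}
\end{theorem}

\citet{mp} restrict neither the design nor the dependence of the shape of the errors on $x$. Under their assumptions, therefore, (\ref{eq:plug}) is optimal up to logarithms. Theorem \ref{thm:any} also shows that neither of the two additional assumptions in the next subsection can simply be dropped.

\subsection{Regular designs}

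Let $\mathcal M_{\rm reg}$ be the set of designs whose density on $[0,1]^d$ lies between $1/C_3$ and $C_3$, for a fixed $C_3\ge1$.

\begin{theorem}\label{thm:up}
\textbf{[General upper bound].} Let $\mathcal F,\mathcal G$ be any classes satisfying (\ref{eq:ent}) with $1\le\kappa\le d$, and suppose that $\frac12\le g\le2$ for all $g\in\mathcal G$. The estimator of Section \ref{sec:est} satisfies
\[
\sup_{\theta^*\in\Theta,\ \mu\in\mathcal M_{\rm reg}}\E\,W_1(\hat F,F^*)\le\Lambda^Cn^{-1/\gamma},\qquad\gamma=2+\frac{d}{d+1}(\kappa-1).
\]
\end{theorem}

Classes with $\kappa<1$ also satisfy (\ref{eq:ent}) with $\kappa=1$, so for them the rate is $n^{-1/2+o(1)}$.

\begin{theorem}\label{thm:low}
\textbf{[Lower bound for compositions].} Suppose that, for $i=1$ or $i=2$, the set $\mathcal P_i$ contains
\begin{itemize}
\item a pair $(p,K)$ with $K/p=\kappa>1$ and $d\ge2K+1$, and
\item a pair with smoothness $1$, possibly the same one.
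\end{itemize}
If $l_i$ and $C_0$ are large enough in terms of $d$ and $p$, then
\[
R_n(\{\mathrm{Unif}[0,1]^d\})\ge n^{-1/\gamma-o(1)}.
\]
\end{theorem}

The second condition says that Lipschitz components, such as an absolute value or a ReLU, are allowed.

\begin{corollary}
\textbf{[Exact exponent].} Under the conditions of Theorem \ref{thm:low}, the minimax risk is $n^{-1/\gamma+o(1)}$, both for the known uniform design and for an unknown design in $\mathcal M_{\rm reg}$.
\end{corollary}

For example, take deep compositions of bivariate Lipschitz functions, so that $\kappa=2$. The plug-in rate is $n^{-1/4}$ in every dimension. The optimal rate under a regular design is $n^{-6/17+o(1)}$ for $d=5$, and its exponent decreases to $1/3$ as $d$ and the depth grow.

\begin{remark}
Here is an informal account of $\gamma$. Put a ripple of period $\delta$ on a Gaussian error density. Moving the ripple by half a period changes the law by order $\delta$ in $W_1$, and to see the change one must know $f^*$ to within $\delta$. The ripple reveals $f^*$ modulo $\delta$, up to a constant. Continuity resolves the multiples of $\delta$, and averaging more than $\delta^{-2}$ residuals then fixes the constant.

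To prevent this, cut the cube into cells of side $\ell=(n\delta^2)^{-1/d}$ by walls of width $\delta$, and scramble $f^*$ on the walls. The walls contain about $n\delta/\ell$ observations, and a composition can spend all of its $\delta^{-\kappa}$ degrees of freedom on them. Equating these two numbers gives $\delta=n^{-1/\gamma}$.
\end{remark}

\begin{remark}\label{rem:q}
Suppose that the lower bound comes from the mean class. Then the proofs of Theorems \ref{thm:any}(a) and \ref{thm:low} use only $g^*\equiv1$ and two symmetric error laws with densities at most $2\varphi$. The same lower bounds hold for estimating a single quantile of $F^*$ at any fixed level other than $1/2$; see the end of Appendix \ref{app:aux}.
\end{remark}

\section{Conclusion}\label{sec:conc}

The rate that the bounds of \citet{mp} give for the error law is optimal under their assumptions. With independent errors and a regular design it improves to $n^{-1/\gamma+o(1)}$, and for the compositions in Theorem \ref{thm:low} it improves no further.

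We have not determined the exponent under regular designs when all components are smoother than Lipschitz, when the depth is small, or when $d\le2K$. Theorem \ref{thm:up} applies in these cases but need not be sharp. Our estimator uses the function classes and an exhaustive search, so it is not a practical procedure. It would be useful to know whether a training criterion for ReLU networks attains the same rate.

\appendix

\section{Auxiliary lemmas}\label{app:aux}

\subsection{Gaussian smoothing}

\begin{lemma}\label{lem:remez}
Let $G$ be a probability law, $q\in\R$, and $J$ an interval of length $4t$. If $E\subset J$ has Lebesgue measure at least $t/2$, then
\[
\sup_Jt|w_G'|\le\Lambda\sup_E|w_G-q|+n^{-5}.
\]
Moreover, for $t\le1$ the net $\mathcal W_t$ can be chosen with $\log|\mathcal W_t|\le CL^3/t$.
\end{lemma}

\begin{proof}
Rescale so that $t=1$. Fourier inversion gives $\|w_G^{(k)}\|_\infty\le\sqrt{2^kk!}$. Let $T$ be the Taylor polynomial of $w_G$ at the center of $J$, of degree $N=\lceil20L/\log L\rceil$. On $J$,
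\[
|w_G-T|+|w_G'-T'|\le C^N/\sqrt{N!}=n^{-10+o(1)}.
\]
For a polynomial $S$ of degree at most $N$, the inequalities of Markov and Remez \citep[Section 5.1]{be} give
\[
\sup_J|S'|\le\frac{2N^2}{|J|}\sup_J|S|,\qquad \sup_J|S|\le\Big(\frac{4|J|}{|E|}\Big)^N\sup_E|S|.
\]
Apply them to $S=T-q$. Since $N^232^N\le\Lambda$, the first claim follows.

For the second, both $w_G$ and $tw_G'$ are below $n^{-6}$ in absolute value outside $[-2L,2L]$. Cover this interval by $CL/t$ intervals $J$. On each, round the at most $L$ bounded coefficients of the rescaled Taylor polynomial to precision $n^{-7}$. Keep one $w_G$ for each rounding pattern that occurs.
\end{proof}

\subsection{Deviation bounds}

\begin{lemma}\label{lem:dev}
For any design, and any fixed partition into cubes $R$ of side $\ell$, the following hold on an event $\Omega$ of probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] The parameter $\theta^*$ passes every family.
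\item[(ii)] Each set $A$ of the form $S$, $S'$ or $B_j$ used in a family satisfies $\mu(A)\le2\mu_n(A)+CH/n$, with the $H$ of that family.
\item[(iii)] For all $\theta\in\Theta$ and all $1$-Lipschitz $h$ with $|h(0)|\le1$,
\[
\sum_R|(P_n-P)1_Rh(\epsilon_\theta)|\le L^C\big((n\ell^d)^{-1/2}+n^{-1/\kappa}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Bernstein's inequality given the design, using $\Phi^2\le C|\Phi|$. For (ii), apply it to $1_A$. A union bound over the members of the $O(L)$ families leaves a failure probability of $O(L/n^2)$.

The supremum of the left side of (iii) is the supremum of $P_n-P$ over the functions $\sum_R\pm1_Rh(\epsilon_\theta)$. After division by $CL$, these are bounded by one and have supremum norm entropy at most $e(s)=\ell^{-d}+Cs^{-\kappa}+C/s$. Symmetrization and Dudley's bound \citep[Chapters 4 and 5]{wain} bound the expected supremum by
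\[
CL\Big(\delta+n^{-1/2}\int_\delta^1\sqrt{e(s)}\,ds\Big)\qquad\text{for any }\delta\in(0,1/2).
\]
Take $\delta=n^{-1/\max\{\kappa,2\}}$. By the bounded differences inequality, the supremum exceeds its mean by more than $CL^{3/2}n^{-1/2}$ with probability at most $n^{-2}$.
\end{proof}

\begin{lemma}\label{lem:mom}
On $\Omega$, every $\theta$ that passes the moment tests satisfies
\[
\mu\big(|f-f^*|+|\sigma-\sigma^*|>s\big)\le CL^5s^{-2-\kappa}/n\qquad\text{for all }s>0.
\]
Consequently $\int(|f-f^*|+|\sigma-\sigma^*|)^2d\mu\le CL^5n^{-2/(2+\kappa)}$.
\end{lemma}

\begin{proof}
Fix a dyadic $t\in[1/n,1]$, and take points of $\mathcal N_t$ within $t$ of $(f,\sigma)$ and $(f^*,\sigma^*)$. Used in both orders, they define four sets of the form $S$ or $S'$. Let $A$ be one of them. If $C_2$ is large, the corresponding conditional moments under $\theta$ and $\theta^*$ differ on $A$ by at least $t$, with a fixed sign. Both parameters satisfy (\ref{eq:pass}), so
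\[
t\mu_n(A)/L^2\le C\big(\sqrt{H\mu_n(A)/n}+H/n\big),\qquad H\le CLt^{-\kappa}.
\]
With Lemma \ref{lem:dev}(ii), this gives $\mu(A)\le CL^5t^{-2-\kappa}/n$. Outside the four sets, $|f-f^*|+|\sigma-\sigma^*|\le Ct$. This proves the first claim, which is trivial for $s<C/n$. Integrating the tail bound proves the second.
\end{proof}

\subsection{Hiding a ripple}

For $L\le\omega\le n$, consider the densities
\[
q_0=\varphi,\qquad q_\pm(y)=\varphi(y)\big(1\pm\tfrac12\cos\omega y\big)/c_\pm,\qquad c_\pm=1\pm\tfrac12e^{-\omega^2/2}.
\]

\begin{lemma}\label{lem:hide}
Let $I_0,I_1,\dots,I_M$ partition $\{1,\dots,n\}$, where only $I_0$ may be empty. Let $T$ be an $M\times M$ lower triangular matrix with unit diagonal. Let $B$ be an $n\times M$ matrix whose $i$th row is the $k$th row of $T$ whenever $i\in I_k$ and $k\ge1$. Suppose that
\[
\mathbf h=\mathbf h_0+sB\zeta,\qquad s\|B\|_{\rm op}\le1,\qquad \omega s\ge L,
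\]
where $\zeta\sim N(0,\mathrm{Id}_M)$ is independent of the random vector $\mathbf h_0$. Let $\xi^\pm$ be independent of these, with independent coordinates of density $q_0$ on $I_0$ and $q_\pm$ elsewhere. Then the laws of $\mathbf h+\xi^+$ and $\mathbf h+\xi^-$ are within $1/n$ in total variation.
\end{lemma}

\begin{proof}
By conditioning, assume $\mathbf h_0=0$. Let $m$ be the density of $\mathbf h+N(0,\mathrm{Id}_n)$. The two densities at $z$ are
\[
c_\pm^{|I_0|-n}\,m(z)\ \E\prod_{k=1}^M\prod_{i\in I_k}\Big(1\pm\tfrac12\cos\big(\omega z_i-\omega s(T\zeta)_k\big)\Big),
\]
where $\zeta$ now has its posterior law given $z$ in the Gaussian model. That law is Gaussian with covariance $(\mathrm{Id}+s^2B^\top B)^{-1}\succeq\mathrm{Id}/2$. We may therefore write $\zeta=\zeta'+\zeta''/\sqrt2$, with $\zeta''$ standard normal and independent of $\zeta'$.

Given $\zeta'$ and $\zeta''_1,\dots,\zeta''_{k-1}$, the phase $\omega s(T\zeta)_k$ is normal with variance at least $L^2/2$, and the earlier phases are fixed. By its Fourier series, its density modulo $2\pi$ is within a factor $1\pm3e^{-L^2/4}$ of uniform. The joint density of the $M$ phases on the torus is thus within a factor $1+O(n^{-2})$ of uniform.

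Under the uniform law the two products have the same expectation, as one sees by adding $\pi$ to every phase. The products are nonnegative and $c_\pm^{|I_0|-n}=1+O(n^{-2})$. Hence the ratio of the two densities is $1+O(n^{-2})$.
\end{proof}

The next lemma places a hidden function $h$ in either the mean or the variance.

\begin{lemma}\label{lem:transfer}
Consider either $(f,g)=(h,1)$ or $(f,g)=(0,e^{2h/L})$. In each case there are $F_+,F_-,F_0\in\mathcal E_n$, with $W_1(F_+,F_-)\ge c/(L\omega)$, and a randomized map $\Upsilon$ with the following property. For $\circ\in\{+,-,0\}$ and every $h\in\R$, the law of $f+\sqrt g\,\epsilon$ with $\epsilon\sim F_\circ$ is within $n^{-5}$ in total variation of the law of $\Upsilon(h+\xi)$ with $\xi\sim q_\circ$.
\end{lemma}

\begin{proof}
In the first case let $\Upsilon(z)=z$. In the second let $\Upsilon(z)=\pm e^{z/L-1/L^2}$, with an independent uniform sign. In both cases $f+\sqrt g\,\Upsilon(\xi)=\Upsilon(h+\xi)$, and $\Upsilon(\xi)$ is symmetric. Its second moment is one under $q_0$, and $1+O(\omega^2e^{-\omega^2/2})$ under $q_\pm$.

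Define $F_\circ$ by conditioning $\Upsilon(\xi)$ on $|\xi|\le L/2$ and rescaling to variance one. The rescaling factor is $1+O(n^{-10})$. Since $\int(1+|y|)|q_\circ'(y)|dy\le C\omega\le Cn$, the two operations move the law by at most $n^{-5}$ in total variation.

Finally, take the function $\cos\omega y$ in the first case, and $\cos(\omega L\log\max\{e^{1/L^2}|y|,\frac12\})$ in the second. It is $CL\omega$-Lipschitz, and its integrals under $F_\pm$ are $\pm\frac14+o(1)$.
\end{proof}

Both lower bounds conclude by Le Cam's argument. Suppose that two priors have error laws $F_+$ and $F_-$, and that the resulting laws of the data are $o(1)$ apart in total variation. By the triangle inequality, every estimator then has maximal risk at least $(\frac12-o(1))W_1(F_+,F_-)$.

To verify Remark \ref{rem:q}, note that in the first case the distribution functions are
\[
F_\pm(y)=\int_{-\infty}^y\varphi\ \pm\ \frac{\varphi(y)\sin\omega y}{2\omega}+O(\omega^{-2}).
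\]
Let $y_0\ne0$ be the standard normal quantile at the given level. Increase $\omega$ by at most $\pi/|y_0|$ so that $|\sin\omega y_0|=1$. As the densities are bounded, the quantiles of $F_+$ and $F_-$ lie on opposite sides of $y_0$, at distance at least $c/\omega$ from it.

\section{Proof of Theorem \ref{thm:any}}

\textbf{Upper bound.} Use only Steps 1 and 4 of the estimator, and apply Lemma \ref{lem:dev} with $\ell=1$. On $\Omega$, part (iii) puts $\hat F$ within $L^C(n^{-1/2}+n^{-1/\kappa})$ of the law of $\epsilon_{\hat\theta}$ under $P$. By Lemma \ref{lem:mom}, that law is within $P|\epsilon_{\hat\theta}-\epsilon_{\theta^*}|\le L^Cn^{-1/(2+\kappa)}$ of $F^*$. Outside $\Omega$ the loss is at most $CL$.

\medskip
\noindent\textbf{Lower bounds.} Let $(p,K)$ attain $\kappa$, and use the case of Lemma \ref{lem:transfer} that matches its class. Put $b=\lceil n^{1/(2p+K)}\rceil$ and $s=b^{-p}/L$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(0,1)^K$ and equal to one on $[\frac14,\frac34]^K$. With independent standard normal $Z_c$, set
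\[
h(x)=s\sum_{c\in\{0,\dots,b-1\}^K}Z_c\,\chi\big(b(x^{(1)},\dots,x^{(K)})-c\big),
\]
where $x^{(j)}$ is the $j$th coordinate of $x$. With probability $1-o(1)$ all $|Z_c|\le L$. On this event $h$ and $e^{2h/L}$ are $(p,K)$-gates, and $\frac12\le e^{2h/L}\le2$. Gates that act as the identity on the relevant range increase the depth to any $l_i$. Conditioning the prior on this event changes the law of the data by $o(1)$.

Let $A_c$ be the set of $x$ for which the argument of the $c$th bump lies in $[\frac14,\frac34]^K$. The union $A$ of these sets has volume $2^{-K}$. For (a), let $\mu^{(n)}$ be uniform on $A$ and use errors $F_\pm$. For (b), use the uniform design, with errors $F_\pm$ on $A$ and $F_0$ elsewhere. In (b) the two marginal error laws are at distance $2^{-K}W_1(F_+,F_-)$.

With probability $1-o(1)$, the support of each bump contains at most $2nb^{-K}$ design points. Given such a design, apply Lemma \ref{lem:hide} with $T=\mathrm{Id}$ and $\omega=L/s$. The blocks are the nonempty sets $\{i:x_i\in A_c\}$, the vector $\zeta$ consists of the corresponding $Z_c$, and $I_0=\{i:x_i\notin A\}$. The norm condition holds because $s^2\|B\|_{\rm op}^2\le2nb^{-2p-K}/L^2\le1$. Lemma \ref{lem:transfer} and Le Cam's argument give a risk of at least $c/(L\omega)\asymp L^{-3}n^{-1/(2+\kappa)}$. \qed

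\section{Proof of Theorem \ref{thm:up}}

Outside $\Omega$ the loss is at most $CL$, so we work on $\Omega$. The map $u\mapsto u^2-1$ is $CL$-Lipschitz on the range of the residuals. By Lemma \ref{lem:dev} and (\ref{eq:scales}), $\theta^*$ meets all the requirements, and hence so does $\hat\theta$.

From now on the data are fixed, and $\E$ and $\PP$ refer to a fresh pair $(X,\epsilon)$. Its residual is $\hat\epsilon=\alpha(X)+\beta(X)\epsilon$, where
\[
\alpha=(f^*-\hat f)/\hat\sigma,\qquad\beta=\sigma^*/\hat\sigma\in[\tfrac12,2].
\]
By Lemma \ref{lem:dev}(iii), it suffices to prove $W_1(\mathrm{law}(\hat\epsilon),F^*)\lessapprox t_0$.

Bars denote expectations over $X$. Put $p_t=F^**\varphi_t$, $y_z=\alpha+\beta z$ and $D_z=y_z(X)-\bar y_z$, and define
\[
V_t(z)=\E(|D_z|-4t)_+,\qquad M(t)=\int t|p_t'(z)|\min\{t,V_t(z)\}\,dz .
\]
Steps 1--4 show that $M(t)\lessapprox t_0$ for dyadic $t\in[t_0,1]$. In words, where $F^*$ has structure at scale $t$, the residuals are rarely displaced by more than $t$. Step 5 converts this into a bound on $W_1$.

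\medskip
\textbf{Step 1 (centering).} Lemma \ref{lem:mom} and (\ref{eq:scales}) give
\begin{equation}\label{eq:nu}
\nu:=\E[\alpha^2+(\beta-1)^2]\lessapprox t_0 .
\end{equation}
We have $\E[\hat\epsilon\mid X]=\alpha$ and $\E[\hat\epsilon^2-1\mid X]=2(\beta-1)+\alpha^2+(\beta-1)^2$. Let $R$ denote the cube containing $X$. Then (\ref{eq:cent}), Lemma \ref{lem:dev}(iii) and (\ref{eq:nu}) imply
\begin{equation}\label{eq:loc}
\E\big|\E[\alpha\mid R]\big|+\E\big|\E[\beta-1\mid R]\big|\lessapprox t_0 .
\end{equation}

\textbf{Step 2 (the shape tests detect disagreement).} Fix $t$. Let $(f_1,\sigma_1,w_1)$ be net points approximating $(f^*,\sigma^*,w_{F^*})$, and let $(f_2,\sigma_2,w_2)$ approximate $(\hat f,\hat\sigma,w_{\tilde F})$. Take an active $j$ and $x\in B_j$. Abbreviate $u=u_j(x)$, $v=v_j(x)$ and $\rho=\rho_j(u)$, so that $n^{-3}\le a_j<2\Lambda\rho$. We claim that
\begin{equation}\label{eq:claim}
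\big|\E_{\hat\theta}[\Phi_j\mid x]-w_2(u+v)\big|\le\rho/4,\qquad
\big|\E_{\theta^*}[\Phi_j\mid x]-w_1(z_j+v)\big|\le\rho/4 .
\end{equation}
The first conditional mean equals $\int\varphi(k(z-z')/t)\,d\tilde F(z')$, where
\[
k=\hat\sigma/\sigma_1,\qquad z=\big(f_1+(z_j+v)\sigma_1-\hat f\big)/\hat\sigma .
\]
Since $x\in B_j$ and $t\le r_j\le1$, we have $|k-1|\le C\eta r_j$ and $|z-u-v|\le C\eta t$.

On $[u-t,u+t]$ the function $w_2$ is within $\rho+a_j$ of the constant $w_1(z_j)$. Lemma \ref{lem:remez} therefore gives $t|w_2'|\le4\Lambda^2\rho$ on $[u-2t,u+2t]$. Hence
\[
|w_{\tilde F}(z)-w_2(u+v)|\le C\eta\Lambda^2\rho+n^{-5}.
\]
For $|k-1|\le L^{-2}$ and every real $y$,
\[
|\varphi(ky)-\varphi(y)|\le CL^2|k-1|\varphi(y)+n^{-5},
\]
as one sees by separating $|y|\le L$ from $|y|>L$. Also $w_2(u+v)\le m_j+\rho$ and $r_jm_j=a_j$. The first error in (\ref{eq:claim}) is thus at most
\[
C\big(\eta\Lambda^2\rho+L^2\eta(a_j+\rho)+n^{-5}\big)\le\rho/4 .
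\]
For the second, the same calculation applies with $|k-1|\le C\eta^2t$, $|z-z_j-v|\le CL\eta^2t$, and the derivative bound $t|w_1'|\le a_j$.

\medskip
\textbf{Step 3 (disagreement is rare).} For dyadic $\lambda\in[1/n,1]$, let $\mathcal J$ be the set of active $j$ with $\lambda/2<\mu_n(B_j)\le\lambda$. Let $\Phi$ be the corresponding test and put $\mathcal D=(Q_{\hat\theta}-Q_{\theta^*})\Phi$. By (\ref{eq:claim}),
\[
\mathcal D\ge\frac12\sum_{j\in\mathcal J}\int_{B_j}\rho_j(u_j)\,d\mu_n\ge\frac{\lambda}{8\Lambda}\sum_{j\in\mathcal J}a_j .
\]
Both conditional means in (\ref{eq:claim}) are at most $m_j+2\rho$. So $Q_{\hat\theta}|\Phi|$ and $Q_{\theta^*}|\Phi|$ are at most $C\lambda+4\mathcal D$. Applying (\ref{eq:pass}) to both parameters and solving for $\mathcal D$ gives
\[
\mathcal D\le C\big(\sqrt{H\lambda/n}+H/n\big).
\]
It follows that $\sum_{j\in\mathcal J}a_j\le C\Lambda\sqrt{H/(n\lambda)}$; when $H>n\lambda$ this holds simply because $\sum_ja_j\le C$. Sum over the $O(L)$ values of $\lambda$ and use Lemma \ref{lem:dev}(ii) to obtain
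\[
\sum_{j\text{ active}}a_j\sqrt{\mu(B_j)}\lessapprox\sqrt{t^{-\kappa}/n}.
\]
For active $j$, Lemma \ref{lem:mom} and $r_j\ge t$ give
\[
\mu(|\sigma_1-\sigma_2|>\eta r_j)\le\mu(|\sigma^*-\hat\sigma|>\eta r_j/2)\lessapprox r_j^{-2}t^{-\kappa}/n.
\]
Define $U_j=\{u\in\R:\rho_j(u)\le a_j/(2\Lambda)\}$ and $\pi_j=\PP(u_j(X)\notin U_j)$. Since $a_j/r_j=m_j$ and $\sum_jm_j\le C$, the last two displays yield
\begin{equation}\label{eq:rare}
\sum_{j\text{ active}}a_j\sqrt{\pi_j}\lessapprox\sqrt{t^{-\kappa}/n}.
\end{equation}

\textbf{Step 4 (large displacements force disagreement).} Let $j$ be active. We first show that $U_j$ covers less than half of any interval $[u_0-t,u_0]$. Otherwise the set
\[
E=\{z_j+u_0-u:u\in U_j\cap[u_0-t,u_0]\}\subset[z_j,z_j+t]
\]
has measure at least $t/2$, and $|w_1-w_2(u_0)|\le a_j/(2\Lambda)$ on $E$. Lemma \ref{lem:remez} would give $a_j\le a_j/2+n^{-5}$, contradicting $a_j\ge n^{-3}$.

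Thus $\Psi(u)=\int_0^u1_{U_j^c}$ satisfies $|\Psi(u)-\Psi(u')|\ge\frac12(|u-u'|-t)_+$. The function $u_j$ is $CL$-Lipschitz, so the chain rule for Lipschitz functions gives $\|\nabla(\Psi\circ u_j)\|\le CL\,1\{u_j\notin U_j\}$ almost everywhere. The Poincar\'e inequality on a cube $R$ of side $\ell$ states that, for Lipschitz $\psi$,
\[
\ell^{-d}\int_R\int_R|\psi(x)-\psi(x')|\,dx\,dx'\le C\ell\int_R\|\nabla\psi\|.
\]
Let $X'$ be an independent copy of $X$ given $R$. Because the design density is bounded above and below,
\[
\E\big(|u_j(X)-u_j(X')|-t\big)_+\le CL\ell\,\pi_j .
\]
This is the only place where regularity of the design is used.

For $|z-z_j|\le t/2$ we have $|D_z-D_{z_j}|\le t$, and also $\|y_{z_j}-u_j\|_\infty\le t$. Jensen's inequality and (\ref{eq:loc}) give
\[
V_t(z)\le\E\big(|u_j(X)-u_j(X')|-t\big)_++\E\big|\E[y_{z_j}\mid R]-\bar y_{z_j}\big|\lessapprox\ell\pi_j+t_0 .
\]
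Hence $\min\{t,V_t(z)\}\lessapprox\sqrt{t\ell\pi_j}+t_0$ on this window.

Since $tp_t=w_{F^*}$, the integral of $t|p_t'|$ over the $j$th window is at most $a_j+n^{-5}$. By (\ref{eq:rare}), (\ref{eq:scales}) and $\kappa\ge1$, the active windows contribute to $M(t)$ an amount
\[
\lessapprox t_0+\sqrt{\ell t^{1-\kappa}/n}\le Ct_0 .
\]
On a window with $r_j<t$ we have $a_jV_t(z)\le m_jtV_t(z)\le m_j\E D_z^2\le CL^2m_j\nu$, and these bounds sum to at most $CL^2\nu$. The windows with $a_j<n^{-3}$, the terms $n^{-5}$, and the region outside all windows contribute at most $1/n$. Therefore $M(t)\lessapprox t_0$.

\medskip
\textbf{Step 5 (summing over scales).} Let $h$ be $1$-Lipschitz and put $\Delta(z)=\E h(y_z(X))-h(\bar y_z)$. By (\ref{eq:loc}), $|\bar\alpha|+|\bar\beta-1|\lessapprox t_0$. It therefore remains to show that $|\int\Delta\,dF^*|\lessapprox t_0$, uniformly in $h$. As $\Delta$ is $4$-Lipschitz,
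\begin{equation}\label{eq:tele}
\int\Delta\,dF^*=O(t_0)+\sum_{t_0\le t\le1/2}\int\Delta\,(p_{2t}-p_{4t})+\int\Delta\,p_2,
\end{equation}
where sums over scales are dyadic.

For a Schwartz function $\Xi$, let $A(m,b)=\int h(m+btu)\Xi(u)\,du$. As a function of $(m/t,b)\in\R\times[\frac12,2]$, $A/t$ has first and second derivatives bounded by a constant depending only on $\Xi$. To see this, put the first derivative on $h$, change variables, and put the second on the kernel. If $\int\Xi=0$, then $A/t$ is itself bounded. Expand $A$ about $(\bar y_z,\bar\beta)$. The linear term has mean zero, so
\begin{equation}\label{eq:taylor}
\Big|\int\Delta(z+tu)\Xi(u)\,du\Big|=\big|\E A(y_z,\beta)-A(\bar y_z,\bar\beta)\big|\le C\big(\E\min\{|D_z|,D_z^2/t\}+t\nu\big).
\end{equation}
When $\int\Xi=0$, the left side is also at most $Ct$. Taking $t=1$ and $\Xi=\varphi_2$, and integrating over $z\sim F^*$, bounds the last term of (\ref{eq:tele}) by $C\nu$.

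For the other terms, let $\Xi$ be the antiderivative of $\varphi_{\sqrt3}-\varphi_{\sqrt{15}}$ that vanishes at infinity. It is an odd Schwartz function, and $p_{2t}-p_{4t}=p_t'*\Xi(\cdot/t)$. Use (\ref{eq:taylor}), the bound $\|p_t'\|_1\le1/t$, and the inequality
\[
\min\{|D|,D^2/t\}\le2(|D|-4t)_++64\min\{D^2,t^2\}/t.
\]
These give
\begin{equation}\label{eq:onescale}
\Big|\int\Delta\,(p_{2t}-p_{4t})\Big|\le C\Big(M(t)+\nu+\int|p_t'(z)|\,\E\min\{D_z^2,t^2\}\,dz\Big).
\end{equation}

To bound the last integral, start from
\[
\E\min\{D_z^2,t^2\}\le Ct_0^2+C\sum_{t_0\le s\le t}s^2\,\PP(|D_z|>6s).
\]
If $|z'-z|\le Lt$, Chebyshev's inequality for $D_z-D_{z'}=(z-z')(\beta-\bar\beta)$ gives
\[
s^2\PP(|D_z|>6s)\le s^2\PP(|D_{z'}|>5s)+L^2t^2\nu\le s\min\{s,V_s(z')\}+L^2t^2\nu .
\]
Let $k_s(z)$ be the infimum of $s\min\{s,V_s(z')\}$ over such $z'$. The function $p_t'$ is the convolution of $p_s'$ with a centered Gaussian law of variance at most $t^2$, which has mass at most $n^{-5}$ outside $[-Lt,Lt]$. Hence $\int|p_t'|k_s\le M(s)+n^{-5}$. The last integral in (\ref{eq:onescale}) is therefore at most
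\[
C\Big(t_0+\sum_{t_0\le s\le t}M(s)+L^3\nu\Big)\lessapprox t_0 .
\]
There are $O(L)$ scales in (\ref{eq:tele}), and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:low}}

Fix $0<\varepsilon<\frac12-\frac1\gamma$, which is possible because $\kappa>1$. Put
\[
\delta=n^{-1/\gamma-\varepsilon},\qquad\tau=\delta/L,\qquad b=\lceil(n\delta^2)^{1/(Kd)}\rceil,\qquad\ell=b^{-K}.
\]
Using $\gamma<2+\kappa\le2+d$ and $\gamma(1+1/d)=1+\kappa+2/d$, we get
\begin{equation}\label{eq:par}
n\ell^d\asymp\delta^{-2},\qquad\delta/\ell\to0,\qquad\delta\le b^{-dp},\qquad(n\delta/\ell)\,\delta^\kappa\le n^{-\varepsilon}.
\end{equation}

\textbf{Step 1 (the prior).} For $a=0,\dots,\ell^{-1}-1$, let $\chi_a$ be the indicator of $[a\ell,(a+1)\ell]$, with each jump inside $(0,1)$ replaced by a linear ramp extending $\delta$ to either side. These functions form a partition of unity on $[0,1]$. For a cell $c=(c_1,\dots,c_d)$, let $\chi_c(x)=\prod_j\chi_{c_j}(x^{(j)})$. The walls are described by
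\[
\Gamma(u)=\min\big\{1,\ (2-\mathrm{dist}(u,\ell\mathbb Z)/\delta)_+\big\},
\]
which equals one on every ramp.

Let $\vartheta:\R^K\to[0,1]$ be smooth, equal to one on $[0,1]^K$, and supported in $[-1,2]^K$. Since $d\ge2K+1$, for each $j$ we can choose disjoint $K$-element sets $S_{j1},S_{j2}\subset\{1,\dots,d\}\setminus\{j\}$. With independent standard normal coefficients, define
\begin{align*}
G_j(x)&=\sum_{r=1}^2\sum_{k}Z_{jrk}\,\vartheta\big(\delta^{-1/p}x^{(S_{jr})}-k\big),\\
h(x)&=\tau\sum_cZ_c\chi_c(x)+\tau\sum_{j=1}^d\Gamma(x^{(j)})G_j(x).
\end{align*}
Here $k$ ranges over the $O(\delta^{-\kappa})$ points of $\mathbb Z^K$ whose bump meets the unit cube. With probability $1-o(1)$, all coefficients are at most $L$ in absolute value.

\medskip
\textbf{Step 2 (on this event, $h$ is a composition).} Bounded univariate Lipschitz functions are gates, by assumption. Sums and differences of two bounded functions are computed by $(p,K)$-gates, since $K>p\ge1$. For $|u|,|v|\le C\delta$ we can then compute the rescaled product
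\[
uv/\delta=Q(u+v)-Q(u-v),\qquad Q(z)=\min\{z^2,4C^2\delta^2\}/(4\delta),
\]
because $Q$ is $C$-Lipschitz. Each $\tau G_j$ is a sum of two $(p,K)$-gates and is bounded by $C\delta$, while $\delta\Gamma$ is $1$-Lipschitz. This produces the second sum in $h$.

For the first sum we encode each cell as a point of $[0,1)^K$. Let $c_{j1},\dots,c_{jK}$ be the base $b$ digits of $c_j<b^K$, and set
\[
\iota(c)_r=\ell c_r+\ell\sum_{j=K+1}^dc_{jr}\,b^{K-j},\qquad r=1,\dots,K.
\]
The map $\iota$ is an injection into $b^{-d}\mathbb Z^K$. Since $\tau|Z_c|\le\delta\le b^{-dp}$, a sum of disjoint smooth bumps gives a $(p,K)$-gate $J$ with $J(\iota(c))=\tau Z_c$ for all $c$.

Fix a parity vector $e\in\{0,1\}^d$. Each summand of $\iota(c)_r$ depends on a single $c_j$, and changes by at most $2\ell$ when $c_j$ increases by two. The supports of $\chi_a$ and $\chi_{a+2}$ are at least $\ell/2$ apart. Linear interpolation therefore gives a map $\iota_e:[0,1]^d\to\R^K$ that equals $\iota(c)$ on the support of $\chi_c$ for every $c\equiv e\pmod2$. Its coordinates are sums of bounded univariate $4$-Lipschitz functions. Then
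\[
\tau\sum_cZ_c\chi_c(x)=\sum_{e\in\{0,1\}^d}J(\iota_e(x))\prod_{j=1}^d\Big(\sum_{a\equiv e_j}\chi_a(x^{(j)})\Big).
\]
Each factor in parentheses, multiplied by $\delta$, is $1$-Lipschitz. So each term is obtained by $d$ rescaled products.

The number of gates and their constants depend only on $d$ and $p$. One more gate gives $e^{2h/L}$, and identity gates equalize the depths. Thus $h\in\mathcal F$ if $i=1$, and $e^{2h/L}\in\mathcal G$ if $i=2$.

\medskip
\textbf{Step 3 (each wall observation has its own randomness).} Let $N_j=\{m:\Gamma(x_m^{(j)})>0\}$. We claim that there is $\lambda=\lambda(\varepsilon)\in(0,1]$ such that, for a set of designs of probability $1-o(1)$,
\begin{equation}\label{eq:cov}
\mathrm{Cov}\big((G_j(x_m))_{m\in N_j}\big)\succeq\lambda^2\,\mathrm{Id},\qquad j=1,\dots,d.
\end{equation}
Fix $j$ and condition on the $j$th coordinates. With probability $1-o(1)$, $N:=|N_j|\le Cn\delta/\ell$. The blocks $x_m^{(S_{j1})}$ and $x_m^{(S_{j2})}$ remain independent and uniform.

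Join $m,m'\in N_j$ by an edge of color $r$ if their blocks $S_{jr}$ are within $3\delta^{1/p}$ in supremum norm. Two points in the support of a common bump are always joined. A given forest of one color with $k$ edges is present with probability at most $\varrho^k$, where $\varrho=6^K\delta^\kappa$, and the colors are independent. By (\ref{eq:par}), $N\varrho\le Cn^{-\varepsilon}$.

Fix an integer $k_0>1/\varepsilon$. The expected number of colored trees with $k_0$ edges is $O(N(N\varrho)^{k_0})=o(1)$. So, with probability $1-o(1)$, every connected component has at most $k_0$ vertices.

Next, suppose that in some set of $k\le k_0$ vertices, each vertex has a neighbor of each color within the set. Then each color contains a forest on that set with at least $k/2$ edges. The expected number of such sets is $O((N\varrho)^k)=o(1)$, so with probability $1-o(1)$ there are none.

We can now list each component as $m_1,\dots,m_k$ so that each $m_a$ has, in one of the colors, no neighbor later in the list. In that color choose a bump equal to one at $x_{m_a}$. It vanishes at all later points. The values of the chosen bumps at these $k$ points form a triangular matrix with unit diagonal and entries in $[0,1]$. Its least singular value is bounded below in terms of $k_0$. The remaining bumps only increase the covariance, and different components share no bump. This proves (\ref{eq:cov}).

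\medskip
\textbf{Step 4 (conclusion).} Fix a design that satisfies (\ref{eq:cov}) and has at most $C\delta^{-2}$ points in the support of each $\chi_c$. By (\ref{eq:par}) and Bernstein's inequality, such designs have probability $1-o(1)$. In distribution, we may write
\[
G_j(x_m)=G'_{jm}+\lambda\zeta_{jm}\quad(m\in N_j),\qquad Z_c=Z_c'+\lambda\zeta_c,
\]
where the $\zeta$'s are independent standard normals, independent of the primed variables.

Call $m$ a wall point if $\Gamma(x_m^{(j)})=1$ for some $j$. Choose one such $j$ and put $\zeta_m=\zeta_{jm}$. Every other design point has $\chi_c=1$ for exactly one cell $c$. As the blocks of Lemma \ref{lem:hide}, take first the nonempty groups of non-wall points in each cell, and then the wall points as singletons, with $I_0$ empty. Let $\zeta$ consist of the corresponding $\zeta_c$ and $\zeta_m$, and collect all other variables in $\mathbf h_0$. Then
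\[
(h(x_m))_{m\le n}=\mathbf h_0+sB\zeta,\qquad s=\tau\lambda.
\]
For a non-wall point of cell $c$ we have $(B\zeta)_m=\zeta_c$. For a wall point, $(B\zeta)_m=\zeta_m+\sum_c\chi_c(x_m)\zeta_c$, the sum being over the cells that have a block. This is the required triangular form.

The entries of $B$ are nonnegative, its row sums are at most $2$, and its column sums are at most $C\delta^{-2}$. Hence $s^2\|B\|_{\rm op}^2\le C/L^2\le1$, and Lemma \ref{lem:hide} applies with $\omega=L/s=L^2/(\lambda\delta)$.

Now use Lemma \ref{lem:transfer}, and condition the prior on the event in Step 1. We obtain two priors on $\Theta$, with error laws $F_+$ and $F_-$, under which the laws of the data are $o(1)$ apart. The minimax risk is therefore at least
\[
\frac{c}{L\omega}=c\lambda L^{-3}n^{-1/\gamma-\varepsilon}.
\]
The required depth and the constant $C_0$ do not depend on $\varepsilon$, which is arbitrarily small. The theorem follows. \qed

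\end{document}
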